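\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{A Short Complexity Proof for Optimal Transport\\ by Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a discrete optimal transport (OT) problem can be estimated by smoothing the Kantorovich dual functional and running an accelerated gradient method. An, Lei and Gu showed that accuracy $\varepsilon$ is reached in $O(n^{5/2}\sqrt{\log n}/\varepsilon)$ operations. Their proof combines a spectral estimate of a Hessian, the convergence theorem of FISTA, and upper and lower bounds on the optimizer of the smoothed problem. We give a shorter proof in which none of these appears. A single elementary inequality, summed along the iterations, compares the last iterate with an arbitrary potential, and clipping an unsmoothed optimal potential supplies the one to compare with. The proof relies on no quoted theorem. It covers the same iterates with the same parameters, removes the dependence on the smallest target mass, and at least halves the iteration threshold for nonnegative costs.
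\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures through the least cost of moving one onto the other. For measures with $n$ atoms it is a linear program in $n^2$ variables, and in large applications one usually settles for its value up to an additive error $\varepsilon$.

A common approach is entropic regularization followed by the Sinkhorn algorithm \citep{Cuturi}, which takes $\tilde O(n^2/\varepsilon^2)$ operations \citep{DGK}. More elaborate first-order methods reach $\tilde O(n^2/\varepsilon)$ \citep{JST}. One can also work with a single dual potential and replace the maximum in its $c$-transform by Log-Sum-Exp \citep{Nes05,CP,BSR}. \citet{ALG} minimize the resulting functional by FISTA \citep{BT09}. Their main result, Theorem~10, gives an explicit number of iterations after which the unsmoothed functional is within $\varepsilon$ of its minimum, for a total of $O(n^{5/2}\sqrt{\log n}/\varepsilon)$ operations. A conference version is \citep{ALXG}.

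Their proof measures progress against the optimizer of the smoothed functional, and its longest part is spent locating that optimizer. Avoiding this detour requires some care, because FISTA produces two sequences, the gradient steps $z^t$ and the extrapolated points $\psi^t$, and the theorem is about $\psi^t$. For $z^t$, the usual analysis works with any reference point, optimal or not; see \citet{dAST} and \citet{Sakabe}. For $\psi^t$, the accelerated rate was conjectured by \citet{DT} and proved by \citet[Theorem~1]{KF}, and \citet[Lemma~2.2]{DW} gave a potential-function argument. Both of these proofs use that the gradient vanishes at the reference point.

\medskip\noindent\textbf{Our Method}
We take an arbitrary reference potential $u$ and center the telescoping sum of Kim--Fessler and Diakonikolas--Wang at the point one gradient step from $u$. The unknown gradient at $u$ then enters the final bound only through a concave quadratic, and completing the square removes it. We may therefore choose for $u$ an optimal potential of the original problem, which can be clipped to a cube. The inequality to be summed is read off from the logarithms of the softmax weights.

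This paper contributes the following.
(i) A self-contained proof of Theorem~10 of \citet{ALG} that uses neither the smoothed optimizer, nor the Hessian, nor the theory of proximal methods.
(ii) The estimate that makes this possible, a bound on the extrapolated iterates against every reference potential (Lemma~\ref{lem:compare}).
(iii) A smaller iteration threshold, independent of the two measures.
The remaining ingredients are classical and are credited where they appear.

\section{Optimal Transport Theory}

This section fixes the notation and states the one fact about transport that the proof needs. Throughout, $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ are probability vectors, $n\ge2$, and $C=(c_{ij})$ is a real $m\times n$ matrix. The norm $\|\cdot\|$ is Euclidean. We write
\[
C_{\max}=\max_{i,j}|c_{ij}|,\qquad R=\max_{i,j,k}\,(c_{ik}-c_{ij}),\qquad \nu_{\min}=\min_j\nu_j .
\]
Always $R\le 2C_{\max}$. For nonnegative costs, $C_{\max}$ is the largest entry of $C$ and $R\le C_{\max}$.

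\begin{problem}[Kantorovich Problem]
Find the least value $M_c(\mu,\nu)$ of $\sum_{i,j}c_{ij}P_{ij}$ over nonnegative matrices $P$ with row sums $\mu$ and column sums $\nu$.
\end{problem}

\begin{definition}[$c$-transform]
For a potential $\psi\in\mathbb R^n$, put $\psi^c_i=\max_j(\psi_j-c_{ij})$.
\end{definition}

\begin{problem}[Dual Kantorovich]
Minimize over $\psi\in\mathbb R^n$ the Kantorovich functional
\[
E(\psi)=\sum_{i=1}^m\mu_i\psi^c_i-\langle\nu,\psi\rangle .
\]
\end{problem}

Linear programming duality gives $\min E=-M_c(\mu,\nu)$; this explains the interest of $E$ but is not used in the proof. Adding a constant to all coordinates of $\psi$ leaves $E$ unchanged. One may thus restrict to $H=\{\psi:\sum_j\psi_j=0\}$, and we let $\tilde E$ equal $E$ on $H$ and $+\infty$ elsewhere.

The next lemma is a form of the familiar fact that Kantorovich potentials need not oscillate more than the cost.

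\begin{lemma}[Clipping]\label{lem:clip}
The functional $E$ has a minimizer in the cube $[-R/2,R/2]^n$.
\end{lemma}

In particular, $\tilde E$ has a minimizer $\psi^*$, and $\tilde E(\psi^*)=\min E$.

\section{Accelerated Descent on the Smoothed Kantorovich Functional}

We now recall the algorithm and state the results. All proofs are in Appendix~\ref{app}. For $\lambda>0$, let
\[
S_i(\psi)=\sum_{j=1}^n e^{(\psi_j-c_{ij})/\lambda},\qquad
E_\lambda(\psi)=\lambda\sum_{i=1}^m\mu_i\log S_i(\psi)-\langle\nu,\psi\rangle-\lambda\log n .
\]
A sum of $n$ positive terms lies between its largest term and $n$ times that term. Hence, as in \citet{Nes05},
\begin{equation}\label{eq:sandwich}
E_\lambda\le E\le E_\lambda+\lambda\log n .
\end{equation}
The softmax weights $p_{ij}(\psi)=e^{(\psi_j-c_{ij})/\lambda}/S_i(\psi)$ form a probability vector $p_i(\psi)\in\mathbb R^n$ for each $i$. The gradient of $E_\lambda$ and the gradient step are
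\[
g(\psi)=\sum_{i=1}^m\mu_i\,p_i(\psi)-\nu,\qquad \psi^+=\psi-\lambda g(\psi).
\]
The algorithm starts from $\psi^0=z^0=0$ and $\theta_0=1$, and sets
\begin{equation}\label{eq:update}
z^{t+1}=(\psi^t)^+,\qquad
\theta_{t+1}=\frac{1+\sqrt{1+4\theta_t^2}}{2},\qquad
\psi^{t+1}=z^{t+1}+\frac{\theta_t-1}{\theta_{t+1}}\,(z^{t+1}-z^t).
\end{equation}
\citet{ALG} also project $z^{t+1}$ onto $H$. The coordinates of $g$ sum to zero, so all iterates already lie in $H$. Thus \eqref{eq:update} produces exactly their sequences, and $\tilde E(\psi^t)=E(\psi^t)$.

\begin{lemma}[One-step inequality]\label{lem:step}
For all $\psi,u\in\mathbb R^n$,
\[
E_\lambda(\psi)-E_\lambda(u)\le\langle g(\psi),\psi-u^+\rangle-\frac\lambda2\|g(\psi)\|^2-\frac\lambda2\|g(u)\|^2 .
\]
\end{lemma}

This is the cocoercivity inequality of smooth convex optimization \citep[Theorem~2.1.5]{Nes04}, in the form used by \citet[Eq.~(2.11)]{DW}, who also apply it at a nonoptimal anchor to analyze a different method. We obtain it directly from two standard observations: the Bregman divergence of Log-Sum-Exp is a relative entropy, and relative entropy dominates half the squared Euclidean distance. Both are verified in the proof.

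\begin{lemma}[Comparison with any potential]\label{lem:compare}
For every $u\in\mathbb R^n$ and $t\ge1$,
\[
E_\lambda(\psi^t)-E_\lambda(u)\le\frac{\|u\|^2}{2\lambda(\theta_t^2-1)}\le\frac{2\|u\|^2}{\lambda\,t(t+4)} .
\]
\end{lemma}

Taking for $u$ the minimizer from Lemma~\ref{lem:clip} gives the main theorem. Its second and third assertions are Theorem~10 of \citet{ALG}.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and $\lambda=\varepsilon/(2\log n)$. For every positive integer $t\ge R\sqrt{2n\log n}/\varepsilon$,
\[
\tilde E(\psi^t)-\tilde E(\psi^*)<\varepsilon .
\]
In particular, this holds for every integer
\[
t\ge\frac{\sqrt{8\bar C^2\,n\log n}}{\varepsilon},\qquad\text{where }\bar C=C_{\max}-\lambda\log\nu_{\min}.
\]
For $m=O(n)$, bounded costs and $\varepsilon=O(1)$, accuracy $\varepsilon$ is reached in $O(n^{5/2}\sqrt{\log n}/\varepsilon)$ operations.
\end{theorem}

\section{Comparison}

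The algorithm is unchanged, so we refer to \citet{ALG} for experiments and compare only the analyses.

\medskip\noindent\textbf{The Iterates}
The original proof applies Theorem~4.4 of \citet{BT09} to $\psi^t$, although that theorem concerns $z^t$. Citing \citet[Theorem~1]{KF} instead repairs this step. Our proof treats $\psi^t$ directly, and it also covers $z^t$. Indeed, $z^1=\psi^1$, and for $t\ge2$ Lemma~\ref{lem:step} applied to the pair $(z^t,\psi^{t-1})$ gives $E_\lambda(z^t)\le E_\lambda(\psi^{t-1})$. The proof of Theorem~\ref{thm:main} then goes through for $z^t$ with $t(t+4)$ replaced by $(t-1)(t+3)$, which still exceeds $t^2$.

\medskip\noindent\textbf{The Steps Removed}
The simplest earlier route that we know is the original proof with this repair, the rate being established by the method of \citet{DW}. It has three parts.
\begin{itemize}
\item \emph{Locating the smoothed optimizer $\psi^*_\lambda$.} One needs its existence, its marginal equations, an upper bound on its largest coordinate, and a separate lower bound from the inequality of arithmetic and geometric means. This is where $\nu_{\min}$ enters. Here $\psi_\lambda^*$ is never introduced, and this part is replaced by one coordinatewise maximum.
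\item \emph{Smoothness.} One computes the Hessian, shows that it is positive semidefinite, bounds its spectrum by Weyl's inequality, and converts these bounds into cocoercivity. Here Lemma~\ref{lem:step} comes from an inequality between two real numbers.
\item \emph{Acceleration.} The telescoping sum is retained, with the weights of \citet{KF}, and is written out in full. Allowing an arbitrary reference point adds one completed square.
\end{itemize}
The rate for the smoothed problem, Corollary~9 of \citet{ALG}, follows from the case $u=\psi^*_\lambda$ of Lemma~\ref{lem:compare}.

\medskip\noindent\textbf{The Constants}
In \citet{ALG}, $C_{\max}$ is the largest entry of $C$, and the proof tacitly takes the costs to be nonnegative when it uses $c_{ij}-c_{ik}\ge-C_{\max}$. In that setting our $C_{\max}$ is theirs, and the first threshold in Theorem~\ref{thm:main} is less than half the second. For signed costs the absolute value in our definition is needed. Without it, subtracting a constant from all costs could make $\bar C$ zero while changing neither the iterates nor their errors.

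\section{Conclusion}

The extrapolated iterates of the accelerated method can be compared with any potential. As a result, the complexity theorem of An, Lei and Gu needs no information about the solution of the smoothed problem. It follows from one entropy inequality, one telescoping sum and the clipping of a Kantorovich potential, with a threshold that depends only on $n$, $\varepsilon$ and the oscillation of the cost.

\appendix
\section{The Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clip}}]
Given $\psi$, add a constant so that its largest coordinate is $\psi_k=R/2$, and put $u_j=\max(\psi_j,-R/2)$. Since $-R/2-c_{ij}\le\psi_k-c_{ik}$ for all $i,j$, we have $u^c=\psi^c$. As $u\ge\psi$, it follows that $E(u)\le E(\psi)$. The point $u$ lies in the cube, so a minimizer of the continuous function $E$ on the cube is a global minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
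For $a,b\in(0,1]$ we have $a\log(a/b)\ge(a-b)+\frac12(a-b)^2$. This is Taylor's formula at $a=b$, since the second derivative of the left side in $a$ is $1/a\ge1$. By the definition of the weights,
\[
\lambda\log S_i(u)-\lambda\log S_i(\psi)+\psi_j-u_j=\lambda\log\frac{p_{ij}(\psi)}{p_{ij}(u)} .
\]
Multiply by $\mu_ip_{ij}(\psi)$ and sum over $i,j$. Then apply the scalar inequality, whose linear terms sum to zero in each row, and the convexity of $\|\cdot\|^2$:
\begin{align*}
E_\lambda(u)-E_\lambda(\psi)+\langle g(\psi),\psi-u\rangle
&=\lambda\sum_{i,j}\mu_i\,p_{ij}(\psi)\log\frac{p_{ij}(\psi)}{p_{ij}(u)}\\
&\ge\frac\lambda2\sum_i\mu_i\|p_i(\psi)-p_i(u)\|^2
\ge\frac\lambda2\|g(\psi)-g(u)\|^2 .
\end{align*}
Expanding the last square gives the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Write $g^t=g(\psi^t)$ and
\[
d_t=E_\lambda(\psi^t)-E_\lambda(u)+\frac\lambda2\|g(u)\|^2,\qquad
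w^t=\theta_t\psi^t-(\theta_t-1)z^t-u^+ .
\]
Then $w^0=-u^+$, and \eqref{eq:update} gives
\[
w^{t+1}=\theta_tz^{t+1}-(\theta_t-1)z^t-u^+=w^t-\lambda\theta_tg^t .
\]
Apply Lemma~\ref{lem:step} to the pairs $(\psi^t,u)$ and $(\psi^t,\psi^{t-1})$, dropping the last term in the second case:
\[
d_t\le\langle g^t,\psi^t-u^+\rangle-\frac\lambda2\|g^t\|^2,\qquad
d_t-d_{t-1}\le\langle g^t,\psi^t-z^t\rangle-\frac\lambda2\|g^t\|^2 .
\]
Adding these with weights $\theta_t$ and $\theta_t(\theta_t-1)=\theta_{t-1}^2$ yields
\[
\theta_t^2d_t-\theta_{t-1}^2d_{t-1}
\le\theta_t\langle g^t,w^t\rangle-\frac\lambda2\theta_t^2\|g^t\|^2
=\frac{\|w^t\|^2-\|w^{t+1}\|^2}{2\lambda}.
\]
For $t=0$ the first inequality alone gives this, with $\theta_{-1}^2d_{-1}$ read as $0$. Summing from $0$ to $t$, we get $2\lambda\theta_t^2d_t\le\|u^+\|^2$.

Now let $t\ge1$, $A=\theta_t^2>1$ and $b=\lambda g(u)$, so that $u^+=u-b$. The bound just obtained reads
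\[
2\lambda\bigl(E_\lambda(\psi^t)-E_\lambda(u)\bigr)
\le\frac{\|u-b\|^2}{A}-\|b\|^2
=\frac{\|u\|^2}{A-1}-\frac{\|u+(A-1)b\|^2}{A(A-1)}
\le\frac{\|u\|^2}{A-1}.
\]
Finally, $\theta_{s+1}\ge\theta_s+\frac12$ for all $s\ge0$, so $\theta_t\ge1+t/2$ and $A-1\ge t(t+4)/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $u$ be the minimizer from Lemma~\ref{lem:clip}, so that $E(u)=\tilde E(\psi^*)$ and $\|u\|^2\le nR^2/4$. Suppose that $t\ge1$ and $t^2\ge2nR^2\log n/\varepsilon^2$. By \eqref{eq:sandwich} and Lemma~\ref{lem:compare},
\[
\tilde E(\psi^t)-\tilde E(\psi^*)
\le\lambda\log n+E_\lambda(\psi^t)-E_\lambda(u)
\le\frac\varepsilon2+\frac{nR^2\log n}{\varepsilon\,t(t+4)}
\le\frac\varepsilon2+\frac\varepsilon2\cdot\frac{t^2}{t(t+4)}<\varepsilon .
\]
Since $\nu_{\min}<1$, we have $2\bar C>2C_{\max}\ge R$. The second threshold, $2\bar C\sqrt{2n\log n}/\varepsilon$, is therefore positive and larger than the first. Each iteration takes $O(mn)$ operations, counting an exponential or a square root as one. The total is $O\bigl(mn(1+R\sqrt{n\log n}/\varepsilon)\bigr)$, which gives the last assertion.
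\end{proof}

\end{document}
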